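# Understanding Negative Sampling by Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of negative sampling by Yang et al. (KDD 2020) rests on a formula for the asymptotic covariance of the learned inner products. Their derivation expands the gradient of the empirical objective and computes its Hessian and its variance. We show that these steps can be omitted. The learned inner product is exactly the logarithm of a ratio of two counts, so the theorem follows in a few lines from the central limit theorem. The proof also identifies the limit as Gaussian. With one more scalar inequality, we obtain convergence of the mean and covariance and a finite-sample error bound for the risk formula.

## 1 Introduction

Many graph embedding methods learn by contrasting nodes drawn from a positive distribution $p_d$ with nodes drawn from a negative distribution $p_n$, following word2vec [10]. Yang, Ding, Zhou, Yang, Zhou and Tang [12] asked how $p_n$ affects the result. Their Theorem 1 identifies the optimal inner products. Their main result, Theorem 2, gives the asymptotic covariance of the inner products learned from a finite sample. From these they argue for choosing $p_n\propto p_d^{\alpha}$ with $0<\alpha<1$.

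Their proof of Theorem 2 follows the analysis of noise-contrastive estimation by Gutmann and Hyvärinen [5], which treats the estimator as an implicit root of the gradient. One linearizes the gradient, finds the limit of the Hessian, finds the covariance of the gradient, and multiplies three matrices. A complete argument on these lines must also prove that the estimator is consistent and that the Taylor remainder is negligible. Both points are left implicit in [12].

Our starting point is that **the empirical objective is the population objective of the empirical distributions**. One calculation in one variable therefore maximizes both. The estimation error turns out to be a positive-sample term minus a negative-sample term, and each is the logarithm of an average of independent vectors. The only outside results we use are the multivariate central limit theorem and Slutsky's lemma.

The proof is in §3.1 and §3.2. Section 3.3 is a supplement on moments, and §3.4 recovers the sampling principle. The ingredients are classical, and §4 gives their sources.

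## 2 Framework

We work in the setting of [12, §3.2]. Fix a central node $v$ in a graph with $N$ nodes, and write
$$p_u=p_d(u\mid v),\qquad q_u=p_n(u\mid v).$$
All $p_u$ and $q_u$ are positive, as they must be for the optimum to be finite and the covariance formula to make sense. The inner products $\theta_u=\vec u^{\top}\vec v$ are treated as free parameters $\theta\in\mathbb R^N$.

Draw $u_1,\dots,u_T$ from $p$ and $u'_1,\dots,u'_{kT}$ from $q$, all independently. The quantities $N,k,p,q$ stay fixed as $T\to\infty$. With $\sigma(t)=1/(1+e^{-t})$, the population and empirical objectives are
$$J(\theta)=\mathbb E_{u\sim p}\log\sigma(\theta_u)+k\,\mathbb E_{u\sim q}\log\sigma(-\theta_u),$$
$$J_T(\theta)=\frac1T\sum_{i=1}^{T}\log\sigma(\theta_{u_i})+\frac1T\sum_{i=1}^{kT}\log\sigma(-\theta_{u'_i}).$$

Let $\theta^*$ maximize $J$ and let $\theta_T$ maximize $J_T$. For samples on which $J_T$ has no unique maximizer, $\theta_T$ may be assigned any value.

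Logarithms and quotients of vectors are taken coordinatewise, $\mathbf 1$ is the all-ones column vector, and $\Rightarrow$ denotes convergence in distribution.

## 3 Understanding Negative Sampling through Counts

### 3.1 What maximizes the objective?

Let $X_u$ and $Y_u$ count the occurrences of $u$ in the positive and negative samples, and put $\hat p=X/T$ and $\hat q=Y/(kT)$. Define
$$F_{a,b}(\theta)=\sum_u\big[a_u\log\sigma(\theta_u)+k\,b_u\log\sigma(-\theta_u)\big].$$
Collecting equal terms gives $J=F_{p,q}$ and $J_T=F_{\hat p,\hat q}$.

**Theorem 1 (Optimal Scores).** *If $a$ and $b$ have positive entries, the unique maximizer of $F_{a,b}$ is $\log\big(a/(kb)\big)$.*

**Proof.** The summand indexed by $u$ depends only on $\theta_u$, and its derivative is
$$\frac{a_u-kb_ue^{\theta_u}}{1+e^{\theta_u}}.$$
This is positive for $\theta_u<\log(a_u/(kb_u))$ and negative for $\theta_u>\log(a_u/(kb_u))$. ∎

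The choice $(a,b)=(p,q)$ gives Theorem 1 of [12]. Now take $(a,b)=(\hat p,\hat q)$ as well and subtract. Whenever all counts are positive, we obtain the exact identity
$$\theta_T-\theta^*=\log\frac{\hat p}{p}-\log\frac{\hat q}{q}.\tag{1}$$

### 3.2 How do the learned scores fluctuate?

**Theorem 2 (Asymptotic Covariance).** *Let $m_u=\dfrac{kp_uq_u}{p_u+kq_u}$. Then*
$$\sqrt T\,(\theta_T-\theta^*)\Rightarrow\mathcal N(0,\Sigma),\qquad \Sigma=\operatorname{diag}(m)^{-1}-\Big(1+\frac1k\Big)\mathbf 1\mathbf 1^{\top}.$$

This is Theorem 2 of [12], where the all-ones matrix is printed as $\mathbf 1^\top\mathbf 1$.

**Proof.** The two terms of (1) have the same form, so one lemma handles both. To keep them defined on every sample, give $\log 0$ the value $0$.

**Lemma 1.** *Let $\hat r$ be the frequency vector of $n$ independent draws from a distribution $r$ with positive entries. As $n\to\infty$, all entries of $\hat r$ are positive with probability tending to one, and*
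$$\sqrt n\,\log\frac{\hat r}{r}\Rightarrow\mathcal N(0,C_r),\qquad C_r=\operatorname{diag}(r)^{-1}-\mathbf 1\mathbf 1^\top.$$

**Proof of Lemma 1.** Encode a draw $w$ as the vector $\xi$ with entry $1/r_w$ in position $w$ and zeros elsewhere. Then $\mathbb E\xi=\mathbf 1$ and $\mathbb E\xi\xi^\top=\operatorname{diag}(r)^{-1}$, so $\xi$ has covariance $C_r$. The average of the $n$ encoded draws is $\hat r/r$. By the central limit theorem, $\Delta=\hat r/r-\mathbf 1$ satisfies $\sqrt n\,\Delta\Rightarrow\mathcal N(0,C_r)$.

In particular, $\|\Delta\|\le\frac12$ with probability tending to one. On that event $\hat r$ is positive, and the inequality $|\log(1+x)-x|\le x^2$ for $|x|\le\frac12$ gives
$$\sqrt n\,\big\|\log(\hat r/r)-\Delta\big\|\le \frac{\|\sqrt n\,\Delta\|^2}{\sqrt n}.$$
The right side tends to zero in probability, so Slutsky's lemma applies. ∎

Return to Theorem 2, and apply Lemma 1 with $(r,n)=(p,T)$ and with $(r,n)=(q,kT)$. Identity (1) holds with probability tending to one, and its two terms are independent. Hence
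$$\sqrt T(\theta_T-\theta^*)\Rightarrow\mathcal N\Big(0,\;C_p+\frac1kC_q\Big).$$
Since $\frac1{m_u}=\frac1{p_u}+\frac1{kq_u}$, this covariance is $\Sigma$. ∎

The proof also explains the formula: $C_p$ is the noise of the positive sample, and $C_q/k$ is the noise of the negative sample.

### 3.3 How accurate is the risk formula?

From Theorem 2, Yang et al. read off the mean squared error of a single score as
$$\frac{\Sigma_{uu}}T=\frac1T\Big(\frac1{p_u}-1+\frac1{kq_u}-\frac1k\Big).\tag{2}$$
As a statement about moments, this needs a convention for zero counts. Indeed, for $N\ge2$ the event $X_u=0<Y_u$ has positive probability, and on it maximizing $J_T$ drives $\theta_u$ to $-\infty$. We use
$$\tilde\theta_{T,u}=\log\frac{\max(X_u,1)}{\max(Y_u,1)},$$
which equals $\theta_{T,u}$ when all counts are positive. Write $\|Z\|_{L^2}=(\mathbb EZ^2)^{1/2}$ and $\varepsilon(\lambda)=2(1+\log\lambda)/\lambda$.

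**Theorem 3 (Finite-Sample Risk).** *If the expected counts $Tp_u$ and $kTq_u$ are at least $1$, then*
$$\Big|\,\|\tilde\theta_{T,u}-\theta^*_u\|_{L^2}-\sqrt{\Sigma_{uu}/T}\,\Big|\le\varepsilon(Tp_u)+\varepsilon(kTq_u).$$
*Moreover, the mean of $\sqrt T(\tilde\theta_T-\theta^*)$ tends to $0$ and its covariance matrix tends to $\Sigma$.*

**Proof.** We replace the local bound on the logarithm by one that holds for every count.

**Lemma 2.** *Let $B$ be binomial with mean $\lambda\ge1$, and let*
$$R=\log\frac{\max(B,1)}{\lambda}-\Big(\frac B\lambda-1\Big).$$
*Then $\|R\|_{L^2}\le\varepsilon(\lambda)$.*

**Proof of Lemma 2.** Put $x=B/\lambda$. We check that $|R|\le(1+\log\lambda)(x-1)^2$ in three cases.

- If $x=0$, then $|R|=|1-\log\lambda|\le1+\log\lambda$.
- If $x\ge1$, then $\log x\ge1-1/x$ gives $|R|=x-1-\log x\le(x-1)^2/x\le(x-1)^2$.
- If $1/\lambda\le x<1$, put $y=1-x$. Then
$$|R|=\sum_{j\ge2}\frac{y^j}{j}\le y^2\Big(1+\sum_{j\ge1}\frac{y^j}{j}\Big)=y^2(1-\log x)\le y^2(1+\log\lambda).$$

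Expanding the fourth power of a sum of independent centered indicators gives $\mathbb E(B-\lambda)^4\le\lambda+3\lambda^2\le4\lambda^2$. Hence $\|(x-1)^2\|_{L^2}\le2/\lambda$, which proves the lemma. ∎

Now let $W=\hat p/p-\hat q/q$. By the covariance calculation in Lemma 1, $W$ has mean $0$ and covariance exactly $\Sigma/T$. Since $\theta_u^*=\log(Tp_u)-\log(kTq_u)$, applying Lemma 2 to $X_u$ and to $Y_u$ yields
$$\|\tilde\theta_{T,u}-\theta_u^*-W_u\|_{L^2}\le\varepsilon(Tp_u)+\varepsilon(kTq_u).$$
The first claim follows from the triangle inequality.

The right side is $O(\log T/T)$, so $\sqrt T(\tilde\theta_T-\theta^*)-\sqrt T\,W\to0$ in $L^2$. The vector $\sqrt T\,W$ has mean $0$ and covariance $\Sigma$ for every $T$, so the Cauchy–Schwarz inequality gives the second claim. ∎

The error bound does not involve $N$. It depends only on the two expected counts of the node in question.

### 3.4 The Sub-linear Principle

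Let $q_u=p_u^\alpha/Z$, where $Z=\sum_wp_w^\alpha$ and $0<\alpha<1$. The two properties on which [12] bases this choice follow by substitution.

**(Monotonicity)** Theorem 1 gives $\theta_u^*=(1-\alpha)\log p_u+\log(Z/k)$. Since $\alpha<1$, the optimal scores rank the nodes in the same order as $p$.

**(Accuracy)** Equation (2) gives $\Sigma_{uu}=p_u^{-1}+(Z/k)\,p_u^{-\alpha}-1-1/k$. Since $\alpha>0$, both samples contribute less noise at nodes with larger $p_u$.

## 4 Related Work

**Optimal Scores.** Maximizing the objective one score at a time is due to Levy and Goldberg [8], who used observed positive counts and expected negative counts. Kenyon-Dean, Newell and Cheung [7] also regroup the loss by counts, including the counts of the negative draws. Our Theorem 1 is the same calculation. We keep both sets of counts random and use the resulting formula to study the estimation error.

**Asymptotic Covariance.** Theorem 2 is due to Yang et al. [12]. Limit theorems for general noise-contrastive models are proved by Gutmann and Hyvärinen [5], Ma and Collins [9], and Riou-Durand and Chopin [11]. Those models have no closed-form estimator in general, so our argument does not replace theirs. Like Theorem 2 itself, it concerns free scores and does not address rank constraints or shared encoder parameters.

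**Logarithms of Counts.** Lemma 1 is the textbook delta method for multinomial proportions [1, Ch. 14]. Expression (2) is the classical large-sample variance of a log relative risk [6]. Freedman [4] gives the analogous argument for odds ratios and notes that zero counts make the finite-sample mean infinite. Adjusting zero counts, as in §3.3, is a standard remedy. The closest recent work is by Fan [3], who applies the delta method to empirical pointwise mutual information but treats negative-sampling noise through a Hessian-based covariance for stochastic gradient descent. Chehab, Gramfort and Hyvärinen [2] study which noise distribution minimizes the asymptotic error in parametric models. We know of no earlier derivation of Theorem 2 from identity (1).

## 5 Conclusion

With free scores, negative sampling learns the log ratio of positive to negative counts. This reduces the covariance theorem of Yang et al. to the central limit theorem for two independent frequency vectors, with no Hessian, gradient covariance or separate consistency proof. The same representation shows in what sense their risk formula holds and bounds its error at finite sample sizes.

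## References

[1] Y. M. M. Bishop, S. E. Fienberg, and P. W. Holland. *Discrete Multivariate Analysis: Theory and Practice.* MIT Press, 1975.

[2] O. Chehab, A. Gramfort, and A. Hyvärinen. The optimal noise in noise-contrastive learning is not what you think. *UAI*, 2022. arXiv:2203.01110.

[3] Z. Fan. A statistical inference framework for PMI estimation and SGNS word embeddings. arXiv:2610.05058, 2026.

[4] D. A. Freedman. Notes on the odds ratio and the δ-method. Statistics 215 lecture notes, UC Berkeley, 2000.

[5] M. U. Gutmann and A. Hyvärinen. Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *JMLR* 13:307–361, 2012.

[6] D. Katz, J. Baptista, S. P. Azen, and M. C. Pike. Obtaining confidence intervals for the risk ratio in cohort studies. *Biometrics* 34:469–474, 1978.

[7] K. Kenyon-Dean, E. Newell, and J. C. K. Cheung. Deconstructing word embedding algorithms. *EMNLP*, 2020. arXiv:2011.07013.

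[8] O. Levy and Y. Goldberg. Neural word embedding as implicit matrix factorization. *NIPS*, 2177–2185, 2014.

[9] Z. Ma and M. Collins. Noise contrastive estimation and negative sampling for conditional models: Consistency and statistical efficiency. *EMNLP*, 2018. arXiv:1809.01812.

[10] T. Mikolov, I. Sutskever, K. Chen, G. Corrado, and J. Dean. Distributed representations of words and phrases and their compositionality. *NIPS*, 3111–3119, 2013.

[11] L. Riou-Durand and N. Chopin. Noise contrastive estimation: Asymptotics, comparison with MC-MLE. arXiv:1801.10381, 2018.

[12] Z. Yang, M. Ding, C. Zhou, H. Yang, J. Zhou, and J. Tang. Understanding negative sampling in graph representation learning. *KDD*, 2020. arXiv:2005.09863.
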